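# Triangles as a Dimension Parameter: A Sharp Betti Number Bound for Ollivier–Ricci Curvature, with Root Lattices as Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative Ollivier–Ricci (OR) curvature restricts the topology and the growth of a graph, but the known dimension bounds increase with the degree. We show that the degree can be replaced by a ratio of two local counts. To an edge that lies in $t$ triangles and has larger endpoint degree $b$, assign the number $2b/(t+4)$, and let $N$ be the largest value on an edge of zero curvature. For every finite connected simple graph, the first Betti number, with cycles of length at most five filled in, is at most $N$ plus the number of negatively curved edges. In particular, if the curvature is nonnegative and adjacent closed neighborhoods always share a fraction $\delta$ of the larger one, the Betti number is below $2/\delta$, whatever the degrees. When $N>0$, equality holds exactly for the tori of ADE root lattices whose components have a common Coxeter number. The same bound and rigidity hold for the dimension of nonnegatively curved graphs that are periodic or vertex-transitive. We do not prove a growth bound for infinite graphs without symmetry.

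## 1. Introduction

Comparison theorems in Riemannian geometry take two inputs, a lower bound on the Ricci curvature and the dimension. Bochner's theorem is the model: a closed $n$-manifold with nonnegative Ricci curvature has first Betti number at most $n$, with equality only for flat tori. On graphs, OR curvature (Ollivier, 2009) supplies the first input, and the degree has served as the second. Hehl and Münch (2025) bound the first Betti number by half the minimum degree, and the recent polynomial growth theorems have exponents that depend on the maximum degree (Section 2).

The degree is a poor substitute for dimension when neighborhoods overlap. Replacing every vertex of a planar lattice by a large clique makes the degree arbitrarily large and leaves the large-scale geometry unchanged. The overlap is recorded by triangle counts, the main ingredient of combinatorial curvatures such as Balanced Forman (BF) curvature (Topping et al., 2022). Micaletto and Nigrelli (2026) determine intervals for OR curvature from these counts, starting from the mass that the two endpoints of an edge share. They note that their bounds are edgewise and give no control of global invariants.

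### 1.1 The Question

We ask what the triangle counts add once the sign of the OR curvature is known. For an edge $(i,j)$, let $t_{ij}$ be the number of triangles containing it, let $b_{ij}:=\max\{d_i,d_j\}$, and let $\kappa(i,j)$ be its curvature. Define

$$
n_{ij}:=\frac{2\,b_{ij}}{t_{ij}+4},\qquad N(G):=\max\{n_{ij}:\kappa(i,j)=0\},
\tag{1.1}
$$

with $N(G):=0$ if no edge has zero curvature. The answer is that $N(G)$ plays the role of the dimension. If $G$ is finite and connected, and $E_-$ is its set of negatively curved edges, then

$$
\beta_1(G)\ \le\ |E_-|+N(G).
\tag{1.2}
$$

Here $\beta_1(G)$ is the first Betti number after all cycles of length at most five are filled in.

### 1.2 What This Affords

Inequality (1.2) needs no curvature hypothesis. If all edges of a network are well clustered, it has at least as many negatively curved edges as independent holes, up to an additive constant that does not depend on the degrees.

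The inequality is also exact on a rich family. The root lattice $E_8$ has degree $240$ and $56$ triangles on each edge. The bound in terms of the degree is $120$, whereas (1.1) gives $480/60=8$.

### 1.3 Contributions

The results hold for unweighted simple graphs and every walk in Definition 3.1. These include the uniform measure on closed neighborhoods and the walk that defines Lin–Lu–Yau (LLY) curvature.

- **(C1)** Every finite connected graph satisfies (1.2) (Theorem 6.1). If $\kappa\ge0$ and $t_{ij}+2\ge\delta(b_{ij}+1)$ on all edges, then $\beta_1(G)<2/\delta$, and the constant $2$ is optimal (Corollary 6.2).
- **(C2)** When $N(G)>0$, equality in (1.2) holds exactly for the tori of simply-laced root lattices whose components have the same Coxeter number (Theorems 5.2 and 6.1).
- **(C3)** A connected periodic or vertex-transitive graph with $\kappa\ge0$ has dimension at most $N(G)$, and in positive dimension equality holds only for these root lattices. In the transitive case, finite or infinite, balls of radius $r$ have at most $C_d\,r^{\lfloor N(G)\rfloor}$ vertices (Theorem 6.4). The transitive statements use published structure theorems.
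- **(C4)** Any edgewise lower bound on the curvature, BF included, turns (1.2) into a bound that requires no transport computation (Corollary 6.3).

Section 2 reviews related work and Section 3 fixes notation. Section 4 proves the local estimates, Section 5 proves the dimension bound and its rigidity, and Section 6 draws the consequences. Section 7 lists limitations and open problems. Two standard constructions are deferred to Appendix A.

## 2. Related Work

*Betti Numbers.* The closest work is that of Hehl and Münch (2025). For finite weighted graphs with nonnegative curvature they prove $\beta_1\le d_{\min}/2$ and characterize equality, and they also allow negative curvature on an exceptional set. We take from them the complex with short cycles filled in, and the principle that an extremal gradient of a harmonic function is seen at every vertex. On unweighted $d$-regular graphs, (1.2) recovers their bound and improves it to $2d/(t+4)$ when every edge lies in at least $t$ triangles. On irregular graphs neither bound implies the other.

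*Volume Growth.* Ollivier (2010, Problem L) asked for a Bishop–Gromov theorem. After Salez (2022) excluded expanders, Brena, Hutchcroft and Münch (2026) proved polynomial growth for transitive graphs. With the theorem of Brena and Bruè (2026), this shows that such graphs are quasi-isometric to $\mathbb Z^k$. Polynomial growth for all bounded-degree graphs is proved in arXiv:2612.08697 and arXiv:2612.15157, and arXiv:2612.33406 obtains the exponent $\lfloor d_{\max}/2\rfloor$. Those results need no symmetry, but their exponents grow with the degree.

*Triangles and Curvature.* Jost and Liu (2014) bound OR curvature from both sides by triangle counts, and Micaletto and Nigrelli (2026) sharpen these bounds and relate them to BF. Shared mass forces the distance between two coupled walks to fluctuate, a fact used by Münch and Salez (2023) to bound mixing times. Cushing et al. (2020) classify the self-centered extremal graphs of the Bonnet–Myers inequality, and exceptional examples appear there too.

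*Tools and Analogues.* Our choice of coordinates is the determinant-maximizing design of Kiefer and Wolfowitz (1960). Harmonic realizations of periodic graphs go back to Kotani and Sunada (2001). The bound $2/\delta$ resembles the fractional Sylvester–Gallai theorem (Barak et al., 2013; Dvir et al., 2014), in which many collinear triples force dimension $O(1/\delta)$, but we do not use that theorem.

## 3. Preliminaries

Graphs $G=(V,E)$ are simple, connected and locally finite. We write $\mathcal N(u)$ for the set of neighbors of $u$, $\mathcal N[u]:=\mathcal N(u)\cup\{u\}$, and $d_u:=|\mathcal N(u)|$. The Wasserstein distance $W_1$ is taken with respect to the path distance $\operatorname{dist}$.

**Definition 3.1 (Admissible Walk).** The measure $m_u$ puts mass $w_u:=w(d_u)>0$ on each neighbor of $u$ and the remaining mass on $u$. The walk is *admissible* if, on the degrees that occur,

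$$
w(d)\ \text{is nonincreasing},\qquad d\,w(d)\ \text{is nondecreasing},\qquad (d+1)\,w(d)\le1 .
$$

The curvature of an edge is $\kappa(i,j):=1-W_1(m_i,m_j)$, and we set $Pf(u):=\sum_x m_u(x)f(x)$.

The choice $w(d)=1/(d+1)$ is the lazy measure of Micaletto and Nigrelli (2026). The choice $w(d)=1/(2d)$ gives $\kappa=\kappa_{\rm LLY}/2$, and on a regular graph every admissible walk gives a positive multiple of $\kappa_{\rm LLY}$ (Bourne et al., 2018). A small constant $w$ corresponds to the combinatorial Laplacian. We fix one admissible walk throughout.

Both $m_i$ and $m_j$ give mass at least $w(b_{ij})$ to $i$, to $j$, and to each common neighbor. Since $W_1(m_i,m_j)$ depends only on $m_i-m_j$, some optimal coupling $(X,Y)$ leaves all shared mass in place. For that coupling,

$$
\mathbb P(X=Y)\ \ge\ (t_{ij}+2)\,w(b_{ij}).
\tag{3.1}
$$

**Definition 3.2 (First Betti Number).** For finite $G$, attach a 2-cell along every cycle of length at most five, and let $\beta_1(G)$ be the first Betti number of the resulting complex. A *harmonic form* is an antisymmetric function $\omega$ on oriented edges that sums to zero around each such cycle and satisfies $\sum_{j\in\mathcal N(i)}\omega(i,j)=0$ at each vertex.

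By the Hodge decomposition for finite complexes, the harmonic forms are a space of dimension $\beta_1(G)$.

**Definition 3.3 (Periodic Harmonic Map).** For $F:V\to\mathbb R^k$, the *increment* along an oriented edge is $\nabla F(i,j):=F(j)-F(i)$. We call $F$ a *periodic harmonic map of rank $k$* if

- $\sum_{j\in\mathcal N(i)}\nabla F(i,j)=0$ for all $i$, that is, $PF=F$;
- $\nabla F$ is invariant under a group $\Gamma$ of automorphisms with finitely many vertex orbits;
- the increments span $\mathbb R^k$.

**Definition 3.4 (Root Graphs).** Let $R$ be a simply-laced root system, that is, an orthogonal union of systems of types $A$, $D$, $E$ with all roots of one length. Let $\Lambda$ be the lattice it generates.

- The *root graph* is the Cayley graph $\operatorname{Cay}(\Lambda,R)$.
- A *root torus* is its quotient by a finite-index sublattice whose nonzero elements have word length at least six.
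- The system, graph or torus is *uniform* if all irreducible components of $R$ have the same Coxeter number.

**Lemma 3.5 (Root Graphs Are Flat).** *Every edge of a root graph has $\kappa=0$. An edge in direction $\alpha$ has $n_{ij}=|R|/h_\alpha$, where $h_\alpha$ is the Coxeter number of the component of $\alpha$. Hence $n_{ij}$ is constant if and only if $R$ is uniform, and it then equals the rank of $R$.*

*Proof.* Translation by $\alpha$ couples $m_0$ with $m_\alpha$ at cost $1$. The 1-Lipschitz function $x\mapsto\langle x,\alpha\rangle/|\alpha|^2$ shows that no coupling is cheaper. The common neighbors of $0$ and $\alpha$ are the roots at angle $\pi/3$ from $\alpha$. There are $2h_\alpha-4$ of these, and a component of rank $k'$ has $k'h_\alpha$ roots (Bourbaki, 1968, Chapter VI, §1.11). ∎

## 4. Local Estimates Along Extreme Edges

Sections 4 and 5 work under one hypothesis.

> **(H)** $F$ is a periodic harmonic map of rank $k\ge1$, and $\kappa(i,j)\ge0$ whenever $\nabla F(i,j)\ne0$.

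There are finitely many increments. Their convex hull is a full-dimensional, centrally symmetric polytope, and we call its vertices *extreme increments*. They are nonzero. For an extreme increment $v$, a *$v$-path* is a path, possibly of length zero, all of whose increments equal $v$. A *$v$-edge* is a $v$-path of length one.

**Lemma 4.1 (Parallel Transport).** *Let $v$ be extreme, and suppose that a $v$-path of length $n$ leads from $x$ to $y$. Then $W_1(m_x,m_y)=n$. Under every optimal coupling $(X,Y)$, a $v$-path of length $D:=\operatorname{dist}(X,Y)$ leads from $X$ to $Y$, and $\mathbb ED=n$. In particular, every $v$-edge has $\kappa=0$.*

*Proof.* Choose a linear functional $\lambda$ with $\lambda(v)=1$ and $\lambda(u)<1$ for every other increment $u$. For any two vertices $x',y'$,

$$
\lambda\big(F(y')-F(x')\big)\le\operatorname{dist}(x',y'),
$$

with equality if and only if a $v$-path leads from $x'$ to $y'$. Such a path is then a geodesic.

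The edges of the given path have $\kappa\ge0$ by (H), so the triangle inequality gives $W_1(m_x,m_y)\le n$. By harmonicity, an optimal coupling satisfies

$$
n=\mathbb E\,\lambda\big(F(Y)-F(X)\big)\ \le\ \mathbb ED\ \le\ n .
$$

Hence $\lambda(F(Y)-F(X))=D$ almost surely. ∎

**Lemma 4.2 (Extreme Increments Occur Everywhere).** *For every extreme $v$, a $v$-edge starts at every vertex.*

*Proof.* We first show that $v$-paths can be arbitrarily long. Call a function $\psi$ *steep* if $\psi(j)-\psi(i)\ge1$ on every $v$-edge $(i,j)$. If $\psi$ is steep, so is $P\psi$, because Lemma 4.1 gives

$$
P\psi(j)-P\psi(i)=\mathbb E\big[\psi(Y)-\psi(X)\big]\ge\mathbb ED=1 .
$$

Suppose that $v$-paths have bounded length, and let $\psi(z)$ be the greatest length of one that ends at $z$. Then $\psi$ is steep and $\Gamma$-invariant. On $\Gamma$-invariant functions, $P$ acts as a finite Markov chain on the orbits, which is irreducible and aperiodic. So $P^n\psi$ converges to a constant. This is impossible, since each $P^n\psi$ is steep and a $v$-edge exists.

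Now let a $v$-path of length $n\ge2$ lead from $x$ to $y$, and let $z\in\mathcal N(x)$. Since $m_x(z)>0$, Lemma 4.1 gives a $v$-path from $z$ to a vertex of $\mathcal N[y]$, and its length is at least $n-2$. Iterating, a $v$-edge starts at every vertex within distance $(n-1)/2$ of $x$. For large $n$ this ball meets every $\Gamma$-orbit. ∎

The next inequality is the source of the constant $4$ in (1.1), and its equality cases are the source of the root systems.

**Lemma 4.3 (A Scalar Inequality).** *If $s,s'\in\mathbb R$ and $s'-s\in\mathbb Z$, then*

$$
s^2+s'^2\ \ge\ \tfrac12|s'-s|+\tfrac12\mathbf 1\{|s|=1\}+\tfrac12\mathbf 1\{|s'|=1\}.
$$

*Equality holds only if $\{s,s'\}=\{\tfrac12,-\tfrac12\}$ or $s,s'\in\{-1,0,1\}$.*

*Proof.* If $s\notin\mathbb Z$, both indicators vanish, and $s^2+s'^2\ge\frac12(s'-s)^2\ge\frac12|s'-s|$. Equality forces $s'=-s$ and $|s'-s|\le1$, so $|s|=\frac12$.

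If $s\in\mathbb Z$, then $s^2\ge\frac12|s|+\frac12\mathbf 1\{|s|=1\}$, with equality only for $|s|\le1$. The same holds for $s'$. Add the two inequalities and use $|s|+|s'|\ge|s'-s|$. ∎

**Proposition 4.4 (Triangles Force a Second Moment).** *Let $v$ be extreme, let $(i,j)$ be a $v$-edge, and let $(X,Y)$ be an optimal coupling that satisfies (3.1). Put*

$$
\xi:=F(X)-F(i),\quad \eta:=F(Y)-F(j),\quad s:=\frac{\langle\xi,v\rangle}{|v|^2},\quad s':=\frac{\langle\eta,v\rangle}{|v|^2}.
$$

*Then $\eta=\xi+(D-1)v$ and*

$$
\mathbb Es^2+\mathbb Es'^2\ \ge\ (t_{ij}+4)\,w(b_{ij}).
\tag{4.1}
$$

*If equality holds, then $w_i=w(b_{ij})$, the edge $(i,j)$ is the only $v$-edge starting at $i$, and $(s,s')$ is almost surely an equality case of Lemma 4.3.*

*Proof.* Lemma 4.1 gives $F(Y)-F(X)=Dv$. Hence $\eta=\xi+(D-1)v$ and $s'-s=D-1\in\mathbb Z$.

Since $\mathbb ED=1$ and $D$ is a nonnegative integer, $\mathbb E|D-1|=2\,\mathbb P(D=0)$. By Lemma 4.2, both $i$ and $j$ have neighbors in the directions $v$ and $-v$. So $\mathbb P(|s|=1)\ge2w_i$ and $\mathbb P(|s'|=1)\ge2w_j$. Taking expectations in Lemma 4.3 and using (3.1),

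$$
\mathbb Es^2+\mathbb Es'^2\ \ge\ (t_{ij}+2)\,w(b_{ij})+w_i+w_j\ \ge\ (t_{ij}+4)\,w(b_{ij}).
$$

If equality holds, every step is an equality. In particular $\mathbb P(|s|=1)=2w_i$, which leaves no room for a second $v$-edge at $i$. ∎

## 5. Bounding the Dimension by Triangle Counts

Proposition 4.4 controls the sum of two second moments, one at each endpoint. It allows either one to be very small, so it cannot be applied at an arbitrary vertex. We choose coordinates and vertices for which the moment at $i$ is the larger of the two, in all extreme directions at once.

**Theorem 5.1 (Dimension Bound).** *Assume* (H), *and let $\nu$ be a number such that $n_{ij}\le\nu$ on every edge with $\kappa(i,j)=0$ and $\nabla F(i,j)\neq0$. Then $k\le\nu$.*

*Proof.* Such edges exist by Lemma 4.1, so $\nu>0$.

*Step 1 (coordinates).* For each vertex let

$$
\Sigma_i:=w_i\sum_{j\in\mathcal N(i)}\nabla F(i,j)\,\nabla F(i,j)^{\top}.
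$$

There are finitely many distinct such matrices. Their convex hull contains a positive definite matrix, because the increments span $\mathbb R^k$. Let $\Sigma$ maximize the determinant over this hull.

Replacing $F$ by $\Sigma^{-1/2}F$ preserves the hypotheses, so we may assume $\Sigma=I$. Differentiating $\det((1-\varepsilon)I+\varepsilon\Sigma_j)$ at $\varepsilon=0$ gives $\operatorname{tr}\Sigma_j\le k$ for every vertex $j$.

Call a finitely supported probability measure $\rho$ on $V$ a *design* if $\sum_i\rho(i)\Sigma_i=I$, and fix one. Taking traces shows that

$$
\operatorname{tr}\Sigma_j\ \le\ k=\operatorname{tr}\Sigma_i\qquad\text{for all } j\in V,\ i\in\operatorname{supp}\rho .
\tag{5.1}
$$

*Step 2 (extreme increments are short).* Let $v$ be extreme and $i\in\operatorname{supp}\rho$. Take any $v$-edge $(i,j)$, which exists by Lemma 4.2, and use the notation of Proposition 4.4. The vectors $\xi$ and $\eta$ have the same component orthogonal to $v$. Therefore

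$$
|v|^2\big(\mathbb Es'^2-\mathbb Es^2\big)=\mathbb E|\eta|^2-\mathbb E|\xi|^2=\operatorname{tr}\Sigma_j-\operatorname{tr}\Sigma_i\le0
$$

by (5.1). The edge has zero curvature, so $n_{ij}\le\nu$. Writing $b=b_{ij}$ and using (4.1) and admissibility,

$$
\frac{\langle v,\Sigma_iv\rangle}{|v|^4}=\mathbb Es^2\ \ge\ \frac{\mathbb Es^2+\mathbb Es'^2}{2}\ \ge\ \frac{(t_{ij}+4)\,w(b)}{2}\ \ge\ \frac{b\,w(b)}{\nu}\ \ge\ \frac{d_iw_i}{\nu}.
\tag{5.2}
$$

Put $\mu:=\sum_i\rho(i)\,d_iw_i$. Averaging (5.2) over $\rho$ gives $1/|v|^2\ge\mu/\nu$.

*Step 3 (the trace).* Every increment is a convex combination of extreme ones, so every increment has squared length at most $\nu/\mu$. Hence

$$
k=\sum_i\rho(i)\,w_i\sum_{j\in\mathcal N(i)}|\nabla F(i,j)|^2\ \le\ \mu\cdot\frac{\nu}{\mu}=\nu .
\tag{5.3}
$$

∎

**Theorem 5.2 (ADE Rigidity).** *If $k=\nu$ in Theorem 5.1, then there is a uniform root system $R$ of rank $k$ such that, after an invertible affine change of coordinates, $F$ is an isomorphism from $G$ onto $\operatorname{Cay}(\Lambda,R)$.*

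*Proof.* Keep the coordinates of the previous proof. Let $c$ be the largest squared length of an increment, and let $R$ be the set of increments of squared length $c$. Then $R=-R$. By strict convexity of the norm, every element of $R$ is extreme, so it occurs at every vertex by Lemma 4.2.

*Step 1 (the edges at each vertex are indexed by $R$).* Let $\rho$ be any design and $i\in\operatorname{supp}\rho$. Equality in (5.3) shows that $c=\nu/\mu$ and that every increment at $i$ lies in $R$.

For $v\in R$, the average of (5.2) over $\rho$ is then an equality. So (5.2) consists of equalities for every edge $(i,j)$ at $i$. This has three consequences:

- equality holds in (4.1);
- $n_{ij}=\nu$;
- $b_{ij}\,w(b_{ij})=d_iw_i$.

By the equality statement of Proposition 4.4, each element of $R$ occurs exactly once at $i$, so $d_i=|R|$. The same statement gives $w_i=w(b_{ij})$, whence $b_{ij}=d_i$.

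Thus $d_j\le|R|$. Since every element of $R$ occurs at $j$, the edges at $j$ are also indexed bijectively by $R$, and $\Sigma_j=\Sigma_i$. Moving the mass $\rho(i)$ from $i$ to $j$ produces another design. As $G$ is connected, every vertex lies in the support of some design, and all the conclusions above hold at every vertex.

For $\alpha\in R$, let $T_\alpha x$ be the neighbor of $x$ with increment $\alpha$. Then $T_{-\alpha}=T_\alpha^{-1}$.

*Step 2 ($R$ is a root system).* Let $\alpha,\beta\in R$ with $\beta\ne\pm\alpha$, and let $i\in V$. Apply Proposition 4.4 to the edge from $i$ to $j:=T_\alpha i$. Choose a pair $(X,Y)$ of positive probability with $X=T_\beta i$.

For this pair, $s=\langle\beta,\alpha\rangle/c$ satisfies $|s|<1$. The equality cases of Lemma 4.3 leave three possibilities.

- If $s=\frac12$, then $s'=-\frac12$ and $D=0$. So $X$ is a neighbor of $j$ with increment $\beta-\alpha$. Hence $\beta-\alpha\in R$ and $T_\beta i=T_{\beta-\alpha}T_\alpha i$.
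- If $s=-\frac12$, the previous case applied to $-\alpha$ gives $\beta+\alpha\in R$.
- If $s=0$, then $\eta=\beta+s'\alpha$ has squared length $c(1+s'^2)$, which cannot exceed $c$. So $s'=0$, $D=1$, and $\eta=\beta$. Hence $T_\alpha T_\beta i=Y=T_\beta T_\alpha i$.

In each case $2\langle\beta,\alpha\rangle/|\alpha|^2$ is an integer, and the reflection of $\beta$ in $\alpha^\perp$ lies in $R$. Since $R$ spans $\mathbb R^k$ and its elements have equal length, it is a simply-laced root system of rank $k$.

*Step 3 ($G$ is the root graph).* Suppose that $\langle\alpha,\beta\rangle=-c/2$. Then $\alpha+\beta$ is a root, and it has inner product $c/2$ with both $\alpha$ and $\beta$. The first case of Step 2 gives

$$
T_{\alpha+\beta}=T_\beta T_\alpha=T_\alpha T_\beta .
\tag{5.4}
$$

If $\langle\alpha,\beta\rangle=c/2$, then (5.4) for $\alpha$ and $-\beta$ shows that $T_\alpha$ and $T_\beta$ commute. Orthogonal roots were treated in Step 2. So all the maps $T_\alpha$ commute.

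The simple roots are a basis of $\Lambda$, so their maps define an action of $\Lambda$ on $V$. Every positive root that is not simple is the sum of a positive root and a simple root. By (5.4) and induction on the height, each root $\alpha$ therefore acts as $T_\alpha$.

The action is transitive because $G$ is connected. It satisfies $F(\lambda\cdot x)=F(x)+\lambda$ for $\lambda\in\Lambda$, so it is free. After a translation, $F$ is thus an isomorphism onto $\operatorname{Cay}(\Lambda,R)$. Finally, $n_{ij}=\nu$ on every edge, so $R$ is uniform by Lemma 3.5. ∎

## 6. Consequences for Finite and Symmetric Graphs

### 6.1 Finite Graphs

**Theorem 6.1 (Betti Number Bound).** *Let $G$ be finite and connected, and let $S$ be a set of edges containing $E_-$. Let $\nu(S)$ be the largest value of $n_{ij}$ on an edge of zero curvature outside $S$, or $0$ if there is none. Then the harmonic forms that vanish on $S$ are a space of dimension at most $\nu(S)$, and*

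$$
\beta_1(G)\ \le\ |S|+\nu(S).
\tag{6.1}
$$

*In particular, $\beta_1(G)\le|E_-|+N(G)$. If $N(G)>0$, equality holds in this last bound if and only if $G$ is a uniform root torus.*

*Proof.* Let $\omega_1,\dots,\omega_k$ be a basis of the harmonic forms that vanish on $S$. Then $k\ge\beta_1(G)-|S|$, and we may assume $k\ge1$.

Let $\widetilde G$ be the 1-skeleton of the universal cover of the complex in Definition 3.2. The lifted forms are exact, so they are the increments of a map $F:\widetilde G\to\mathbb R^k$. This map is harmonic, and its increments are invariant under the deck group. They span $\mathbb R^k$ because the forms are independent.

Lifting preserves degrees, triangle counts and curvatures (Lemma A.1). So (H) holds, and Theorem 5.1 gives $k\le\nu(S)$.

Suppose now that $\beta_1(G)=|E_-|+N(G)$ with $N(G)>0$. Taking $S=E_-$, we get $k=N(G)$. By Theorem 5.2, $F$ identifies $\widetilde G$ with a uniform root graph. Deck transformations preserve increments, so they are translations, and they form a sublattice of finite index. Closed walks of length at most five lift to closed walks, so no nonzero element of this sublattice has word length at most five. Hence $G$ is a uniform root torus.

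Conversely, let $G$ be a uniform root torus of rank $k$. Its closed walks of length at most five lift to closed walks in the root graph. By Lemmas 3.5 and A.1, $\kappa\equiv0$ and $N(G)=k$. The $k$ coordinate functions give independent harmonic forms on $G$, so $\beta_1(G)\ge k$, and equality holds. ∎

**Corollary 6.2 (A Degree-Free Bound).** *Let $G$ be finite and connected, let $\delta>0$, and suppose that $t_{ij}+2\ge\delta\,(b_{ij}+1)$ on every edge of zero curvature. Then*

$$
\beta_1(G)<|E_-|+2/\delta .
$$

*The constant $2$ cannot be lowered, even when $E_-=\emptyset$.*

*Proof.* On these edges, $n_{ij}<2(b_{ij}+1)/(t_{ij}+2)\le2/\delta$. A root torus of type $A_k$ has $\beta_1=k$ and satisfies the hypothesis with $\delta=2k/(k^2+k+1)$. Here $\delta\beta_1\to2$ as $k\to\infty$. ∎

The term $|E_-|$ has the right order. Consider $m\ge2$ hexagons glued at one vertex, with $w(d)=1/(d+1)$. This graph has $\beta_1=m$, and its negatively curved edges are the $2m$ edges at that vertex.

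**Corollary 6.3 (Bounds from Certificates).** *Let $G$ be finite and connected, and let $\ell_{ij}\le\kappa(i,j)$ on every edge. Then*

$$
\beta_1(G)\ \le\ \#\{(i,j)\in E:\ell_{ij}<0\}+\max\{n_{ij}:\ell_{ij}=0\},
$$

*where an empty maximum is $0$.*

*Proof.* Take $S=\{\ell_{ij}<0\}$ in (6.1). An edge of zero curvature outside $S$ has $\ell_{ij}=0$. ∎

For $w(d)=1/(2d)$ one may take $\ell=\kappa_{\rm BF}/2$, since $\kappa_{\rm BF}\le\kappa_{\rm LLY}$ (Topping et al., 2022, Theorem 2). For $w(d)=1/(d+1)$ one may take the lower end of either interval of Micaletto and Nigrelli (2026).

### 6.2 Periodic and Vertex-Transitive Graphs

For transitive graphs we use four published results. In each, the graph is connected and locally finite.

- **(F1)** A vertex-transitive graph with $\kappa_{\rm LLY}\ge0$ is quasi-isometric to $\mathbb Z^k$ for some $k\ge0$ (Brena, Hutchcroft and Münch, 2026, Corollary 1.7, which uses Brena and Bruè, 2026).
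- **(F2)** A vertex-transitive graph of polynomial growth has an automorphism-invariant partition into finite blocks, on which its automorphism group induces a finitely generated group with finite block stabilizers (Trofimov, 1985).
- **(F3)** A finitely generated group quasi-isometric to $\mathbb Z^k$ has a finite-index subgroup isomorphic to $\mathbb Z^k$ (see Shalom, 2004).
- **(F4)** For each $q>0$ there are $r_0$ and $C$ with the following property. If a vertex-transitive graph has $|B_r|\le r^q$ for some $r\ge r_0$, then $|B_{r'}|\le C(r'/r)^{\lfloor q\rfloor}|B_r|$ for all $r'\ge r$ (Tessera and Tointon, 2021).

**Theorem 6.4 (Dimension and Growth).** *Let $G$ be connected and locally finite, with $\kappa\ge0$ on every edge.*

1. *If $\mathbb Z^k$ acts freely on $G$ with finitely many vertex orbits, then $k\le N(G)$.*
2. *If $G$ is vertex-transitive, then it is quasi-isometric to $\mathbb Z^k$ with $k\le N(G)$.*
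3. *In both cases, for $k\ge1$, equality holds if and only if $G$ is a uniform root graph.*
4. *For each $d$ there is a constant $C_d$ such that, if $G$ is vertex-transitive of degree $d$, finite or infinite, then $|B_r|\le C_d\,r^{\lfloor N(G)\rfloor}$ for all $r\ge1$.*

*Proof.* We may assume $k\ge1$ in parts 1 to 3.

In part 1, $G$ has polynomial growth. Lemma A.2, applied to the inclusion $\mathbb Z^k\subset\mathbb R^k$, gives a periodic harmonic map of rank $k$.

In part 2, $G$ is regular, so (F1) applies and $G$ has polynomial growth. The group induced on the blocks of (F2) acts properly and transitively on the graph of blocks. It is therefore quasi-isometric to $G$, and by (F3) it contains $\mathbb Z^k$ with finite index.

Let $\Gamma\le\operatorname{Aut}(G)$ be the preimage of this subgroup, and let $\chi:\Gamma\to\mathbb Z^k$ be the induced surjection. The group $\Gamma$ has finitely many vertex orbits. Vertex stabilizers have finite image under $\chi$, hence trivial image. Lemma A.2 again gives a periodic harmonic map of rank $k$.

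Theorems 5.1 and 5.2 now give parts 1 and 2 and the forward implication of part 3. The converse is Lemma 3.5.

Suppose that part 4 fails for graphs $G_1,G_2,\dots$ of degree $d$, with constants tending to infinity. Only finitely many values of $N$ are possible. After passing to a subsequence, $N(G_m)$ is constant, and the graphs converge locally to a vertex-transitive graph $G_\infty$.

Curvatures and triangle counts are local, so $G_\infty$ has $\kappa\ge0$ and the same value of $N$. Put $p:=\lfloor N\rfloor$. By part 2, the balls of $G_\infty$ satisfy $|B_r|\le r^{p+1/2}$ for all large $r$. Fix such an $r\ge r_0$, where $r_0$ is given by (F4) for $q=p+\frac12$.

The same inequality at radius $r$ holds in $G_m$ for all large $m$. By (F4), the ratios $|B_{r'}|/r'^{\,p}$ are then bounded uniformly in $m$ and $r'$, a contradiction. ∎

### 6.3 The Extremal Graphs

Table 1 lists the irreducible extremal graphs. All others are Cartesian products of entries with the same Coxeter number $h$. The case $h=2$ gives the grids $\mathbb Z^k$, the only triangle-free examples. In dimension $24$, the uniform root systems are exactly the $23$ nonempty root systems of the Niemeier lattices (Venkov, 1980).

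**Table 1.** Irreducible root graphs, with the bound from the degree alone and the bound (1.1).

| Type | $h$ | Degree $d$ | Triangles $t$ | $d/2$ | $2d/(t+4)$ |
|---|---|---|---|---|---|
| $A_k$ | $k+1$ | $k(k+1)$ | $2k-2$ | $k(k+1)/2$ | $k$ |
| $D_k$ | $2k-2$ | $2k(k-1)$ | $4k-8$ | $k(k-1)$ | $k$ |
| $E_6$ | 12 | 72 | 20 | 36 | 6 |
| $E_7$ | 18 | 126 | 32 | 63 | 7 |
| $E_8$ | 30 | 240 | 56 | 120 | 8 |

**Remark 6.5 (Large Degree at Fixed Dimension).** Replace each vertex of the $A_k$ graph by a clique of size $q$, and join adjacent cliques completely. The result is a Cayley graph of an abelian group, so $\kappa\ge0$. Its degree is $q(k^2+k+1)-1$, and every edge lies in at least $2kq-2$ triangles. Hence $N<k+1+1/k$ for every $q$. For $k\ge2$, Theorem 6.4 bounds the dimension by $k+1$, while the bound $d/2$ tends to infinity with $q$.

## 7. Discussion

Triangle counts have mainly been used to estimate OR curvature. The results above give them a second role: together with the sign of the curvature, they bound the dimension. The two inputs enter the proof separately. The curvature sign makes optimal transport along an extreme edge parallel to that edge. The shared mass then forces each such direction to use a definite part of the second moment of the walk, so there is room for at most $N$ dimensions.

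### 7.1 Limitations

**Worst case.** The parameter $N$ is a maximum over the edges of zero curvature. On a finite graph, poorly clustered edges can be moved into $S$ in (6.1) at a cost of one each, but we have no bound in terms of average clustering.

**Exact signs.** The proofs use $\kappa\ge0$ exactly. They give nothing under $\kappa\ge-\varepsilon$.

**Symmetry.** Theorem 6.1 covers all finite connected graphs, but Theorem 6.4 requires periodicity or transitivity. The constant $C_d$ depends on the degree and is not explicit.

### 7.2 Open Problems

**Growth without symmetry.** Does every bounded-degree graph with $\kappa\ge0$ satisfy $|B_r|\le C\,r^{\lfloor N(G)\rfloor}$? One would need a replacement for periodicity in Lemma 4.2, and a way to obtain harmonic maps from volume growth.

**An additive dimension.** On every root graph, uniform or not, the rank equals $\sum_{j\in\mathcal N(i)}2/(t_{ij}+4)$. We do not know whether the maximum of this sum over the vertices bounds $\beta_1$ for all finite regular graphs with $\kappa\ge0$.

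## Appendix A. Deferred Constructions

**Lemma A.1 (Covers Preserve the Local Data).** *Let $\widetilde G\to G$ be a covering of graphs under which every closed walk of length at most five lifts to a closed walk. Then every lift of an edge has the same endpoint degrees, triangle count and curvature as that edge. The universal cover in Theorem 6.1 is such a covering.*

*Proof.* A closed walk of length at most five decomposes into backtracks and cycles of length at most five. It is therefore null-homotopic in the complex of Definition 3.2, which proves the last claim.

Let $(\tilde\imath,\tilde\jmath)$ lift $(i,j)$. The projection maps $\mathcal N[\tilde\imath]$ bijectively onto $\mathcal N[i]$, and $\mathcal N[\tilde\jmath]$ bijectively onto $\mathcal N[j]$.

Take $\tilde x\in\mathcal N[\tilde\imath]$ and $\tilde y\in\mathcal N[\tilde\jmath]$, with images $x$ and $y$. Then $\operatorname{dist}(x,y)\le\operatorname{dist}(\tilde x,\tilde y)\le3$. If $\operatorname{dist}(x,y)\le2$, a geodesic from $x$ to $y$ and the walk through $i$ and $j$ form a closed walk of length at most five. The geodesic therefore lifts to a path from $\tilde x$ to $\tilde y$.

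So all distances between the two closed neighborhoods are preserved. These distances and the degrees determine $t_{ij}$ and $\kappa(i,j)$. ∎

**Lemma A.2 (Harmonic Realization).** *Let $G$ have polynomial growth, and let $\Gamma$ act on $G$ with finitely many vertex orbits. Let $\chi:\Gamma\to\mathbb R^k$ be a homomorphism that vanishes on vertex stabilizers and whose image spans $\mathbb R^k$. Then $G$ has a periodic harmonic map of rank $k$.*

*Proof.* Choose orbit representatives $x_1,\dots,x_m$ and set $F_0(\gamma x_l):=\chi(\gamma)$. This is well defined, and $PF_0-F_0$ is $\Gamma$-invariant.

The chain induced by $P$ on the orbits is finite and irreducible. So there are a $\Gamma$-invariant function $\psi$ and a constant vector $z$ with $PF_0-F_0=z+\psi-P\psi$. The map $F:=F_0+\psi$ then satisfies

$$
F(\gamma x)=F(x)+\chi(\gamma),\qquad \sum_{j\in\mathcal N(i)}\nabla F(i,j)=z/w_i .
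$$

Sum the second identity over a ball $B_r$. Interior edges cancel, and degrees and increments are bounded, so $|z|\,|B_r|\le C\,|B_{r+1}\setminus B_r|$. Polynomial growth gives $\liminf_r|B_{r+1}\setminus B_r|/|B_r|=0$, and hence $z=0$.

Each $\chi(\gamma)$ is a sum of increments, so the increments span $\mathbb R^k$. ∎
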